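# The Limits of Square Truncation for the Rectangular Multiparameter Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated SVD turns a rectangular multiparameter eigenvalue problem (RMEP) into a square one, from whose eigenvalues those with small residuals are selected. We ask how close such a selection can come to the minimal perturbation for problems without an exact solution. A truncation rule may use random numbers and the singular values and left singular vectors of the data. For one parameter, one selected eigenvalue and $m\times n$ matrices with $m>n\ge2$, the least worst-case probability of exceeding the minimal squared perturbation by a factor $\tau>1$ is exactly $1/\tau$. A complex Gaussian truncation attains this value, whereas the factor for the truncated SVD is unbounded. For $\ell\ge2$ selected eigenvalues of $(\ell+3)\times(\ell+2)$ pencils, no rule achieves a bounded factor with any fixed positive probability. For $k\ge2$ parameters, there are RMEPs on which every equation-by-equation truncation fails. Coupling the equations removes this last obstruction: for one selected eigenvalue, a larger random square problem achieves a factor that depends only on $k$ and the failure probability.

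**Keywords.** Rectangular multiparameter eigenvalue problem; minimal perturbation; truncated SVD; random projection; lower bound

**AMS subject classifications.** 65F15, 15A18, 15A22, 68W20

## 1 Introduction

Let $A_i,B_{i1},\dots,B_{ik}\in\mathbb C^{m_i\times n_i}$ with $m_i\ge n_i$ for $1\le i\le k$. In homogeneous form, the *rectangular multiparameter eigenvalue problem* (RMEP) asks for nonzero vectors $v=(\gamma,\alpha_1,\dots,\alpha_k)$ and $x_1,\dots,x_k$ such that

$$
W_i(v)x_i:=\Big(\gamma A_i-\sum_{s=1}^k\alpha_sB_{is}\Big)x_i=0\quad\text{for }1\le i\le k. \tag{1.1}
$$

We regard $v$ as a point of the projective space $\mathbb P^k$ and call it an *eigenvalue*. Its affine coordinates are $\lambda_s=\alpha_s/\gamma$. If all $m_i=n_i$, then (1.1) is a square multiparameter eigenvalue problem (MEP). If $k=1$, it is the rectangular generalized eigenvalue problem (RGEP) $Ax=\lambda Bx$.

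An RMEP usually has no solution. Han, Zhang and Li [10] therefore seek the least perturbation of the data that creates a prescribed number $\ell$ of solutions. For $\ell=1$ they give an alternating scheme, which need not reach the global minimum. For $\ell=N:=n_1\cdots n_k$ they reduce the problem to an MEP by truncated SVDs. For intermediate $\ell$ they suggest solving that MEP and keeping the $\ell$ solutions with the smallest residuals.

This paper determines how far the strategy of truncating, solving and selecting can be improved by a better choice of truncation.

### 1.1 Earlier work

The minimal perturbation problem for RGEP was studied by Boutry, Elad, Golub and Milanfar [4] and by Chu and Golub [8]. Ito and Murota [13] solved the case $\ell=n$ by the truncated SVD. The case $\ell=1$ is closely related to the distance to uncontrollability, for which there are global algorithms based on larger auxiliary eigenvalue problems [5, 9].

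Using the eigenvalues of a squared-up pencil as candidates goes back at least to Boley [3] and Byers [6]. Random projections are used for singular pencils in [12], and Kressner and Plestenjak [14] analyze the resulting condition numbers. Hochstenbach, Košir and Plestenjak [11] convert one rectangular $k$-parameter equation into an MEP by $k$ random projections, a device that we borrow in Section 6.

The closest result to our upper bounds is Shao's analysis [15] of a Rayleigh–Ritz procedure with a Gaussian test space. It bounds the errors in approximating a simple eigenvalue and its eigenvector. We compare instead with the globally minimal perturbation, and we need neither a simple eigenvalue nor a small residual.

Our main tool is the Ahlfors–Beurling inequality [1]. The idea of applying it to the set of values omitted by a holomorphic function is taken from Alexander [2].

### 1.2 Contributions

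All results concern exact arithmetic and problems without an exact solution. A *Gram rule* chooses the truncation using only the singular values and left singular vectors of the data, and possibly random numbers. The truncated SVD is one such rule.

1. For $k=\ell=1$ and $m>n\ge2$, we find the exact minimax value over all Gram rules. The best worst-case probability of losing more than a factor $\tau$ is $1/\tau$ (Theorem 4.2). Deterministic Gram rules have no bounded factor.
2. For $k=1$, $\ell\ge2$ and size $(\ell+3)\times(\ell+2)$, every Gram rule can lose a power. When the minimal squared perturbation is $\eta_\ell$, the selected eigenvalues can require a squared perturbation of order at least $\eta_\ell^{2/(\ell+1)}$ (Theorem 5.1).
3. For every $k\ge2$, we construct RMEPs on which no equation-by-equation truncation has a good isolated eigenvalue, even if it is chosen with full knowledge of the data (Theorem 6.1).
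4. For every $k$ and $\ell=1$, a coupled random MEP with matrices of order $N$ loses a factor independent of all $m_i$ and $n_i$. Under a full-rank assumption, order $D=\sum_i n_i-k+1$ suffices at the price of a further factor proportional to $D$ (Theorem 6.2).

### 1.3 Organization and notation

Section 2 reviews the framework of [10], and Section 3 formulates the selection problem. Sections 4 and 5 treat RGEP for $\ell=1$ and $\ell\ge2$, respectively. Section 6 treats RMEP, and Section 7 concludes. Appendix A proves the Gaussian form of the Ahlfors–Beurling inequality.

We write $\sigma_j(M)$ for the $j$th largest singular value of $M$, and $M^{\mathrm H}$ for its conjugate transpose. Vector norms are Euclidean. A *Gaussian* vector or matrix has independent standard complex normal entries. Empty products and empty determinants equal $1$. For $k=1$ we write $W(\lambda)=A-\lambda B$ and identify $\lambda$ with the point $(1,\lambda)$.

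## 2 Minimal perturbation and the truncated SVD, a review

Perturbations are measured by the sum of the squared Frobenius norms of the changes in all coefficient matrices. By [10, Theorem 4.2] and its derivation, the least perturbation that makes a given $v$ an eigenvalue, and the least perturbation that creates some eigenvalue, are

$$
g(v)=\frac1{\|v\|^2}\sum_{i=1}^k\sigma_{n_i}^2(W_i(v))
\qquad\text{and}\qquad
\theta_1=\min_{v\in\mathbb P^k}g(v). \tag{2.1}
$$

For RGEP, $\eta_\ell$ is the infimum of $\|[\widehat A-A,\widehat B-B]\|_{\mathrm F}^2$ over pencils with $\ell$ distinct eigenvalues and linearly independent eigenvectors. Thus $\eta_\ell\ge\eta_1=\theta_1$. For a finite set $\Lambda$, let $g(\Lambda)$ be the same infimum over pencils that are rank deficient at every point of $\Lambda$.

A *truncation* replaces (1.1) by

$$
P_iW_i(v)x_i=0\quad\text{for }1\le i\le k. \tag{2.2}
$$

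The truncated SVD method of [10, 13] is equivalent to taking, as the rows of $P_i$, the conjugate transposes of the $n_i$ leading left singular vectors of $[A_i,B_{i1},\dots,B_{ik}]$, provided that this matrix has rank at least $n_i$.

## 3 Formulation of the selection problem

Exact eigenvalues survive every truncation, so we assume $\theta_1>0$. The quality of a reduced problem is measured by

$$
R=\frac{\min\{g(v): v\text{ is an isolated eigenvalue of the reduced problem}\}}{\theta_1}, \tag{3.1}
$$

with $R=\infty$ if there is no isolated eigenvalue. Since $g$ already optimizes over the eigenvectors, a lower bound on $R$ applies to every selection criterion. To attain $R$, one recomputes each $x_i$ as a right singular vector of $W_i(v)$ for its smallest singular value.

For $k=1$, some limit on the information used to choose $P$ is necessary. Indeed, any $P$ that annihilates the optimal residual has the minimizer of $g$ as an eigenvalue. A *Gram rule* assigns to each matrix

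$$
G=AA^{\mathrm H}+BB^{\mathrm H}
$$

a probability distribution of $P\in\mathbb C^{n\times m}$. This class contains all choices that ignore the data. It also contains the truncated SVD, with ties broken using $G$ alone.

The following example shows that the truncated SVD can fail even when there is no tie.

**Example 3.1.** For small $\epsilon>0$, let

$$
W(\lambda)=\begin{bmatrix}2&2\epsilon\lambda\\ 2\lambda&2\epsilon\\ -\epsilon&\lambda\end{bmatrix}.
$$

The rows of $[A,B]$ are orthogonal, with norms proportional to $2,2,1$. Hence the truncated SVD keeps the first two rows, and its eigenvalues are $\pm1$. As $\epsilon\to0$ we have $g(\pm1)\to1/2$, while $0<\theta_1\le g(0)\le4\epsilon^2$. Therefore $R\to\infty$.

## 4 Select one eigenvalue for RGEP

### 4.1 Two Gaussian estimates

The first lemma is proved in Appendix A.

**Lemma 4.1.** *Let $X$ and $Y$ be linear forms in a Gaussian vector, with $\mathbb E|Y|^2>0$. Then $X/Y$ is integrable, and every random variable $\phi$ with values in $[0,1]$ satisfies*

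$$
\big|\mathbb E[\phi X/Y]\big|^2\le \frac{\mathbb E|X|^2}{\mathbb E|Y|^2}\,\mathbb E\phi .
$$

The next lemma extends this to determinants without a constant that depends on the dimension.

**Lemma 4.2.** *Let $U,V\in\mathbb C^{m\times n}$ have orthonormal columns, and let $c_1\ge\dots\ge c_n$ be the singular values of $U^{\mathrm H}V$. If $Q\in\mathbb C^{n\times m}$ is Gaussian and $\phi=\phi(Q)\in[0,1]$, then*

$$
c_1\cdots c_{n-1}\left|\mathbb E\Big[\phi\,\frac{\det QU}{\det QV}\Big]\right|\le\sqrt{\mathbb E\phi}.
$$

*Proof.* Unitary changes of basis alter the quotient only by a constant of modulus one. We may therefore assume $U^{\mathrm H}V=\operatorname{diag}(c_1,\dots,c_n)$. Put $s_j=(1-c_j^2)^{1/2}$, and denote the columns by $u_j$ and $v_j$. The vectors $u_j-c_jv_j$ have norms $s_j$ and are orthogonal to each other and to the range of $V$. Hence

$$
Qv_j=z_j,\qquad Qu_j=c_jz_j+s_jz_j',
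$$

where all $z_j,z_j'\in\mathbb C^n$ are independent Gaussian vectors. If $s_j=0$, then $z_j'$ is an auxiliary vector.

Let $\Delta_U$ and $\Delta_V$ be the Gram determinants of the first $n-1$ columns of $QU$ and $QV$. Conditionally on $z_j,z_j'$ for $j<n$, the determinants $\det QU$ and $\det QV$ are linear forms in $(z_n,z_n')$ with variances $\Delta_U$ and $\Delta_V$. Applying Lemma 4.1 conditionally, and then the Cauchy–Schwarz inequality, gives

$$
\left|\mathbb E\Big[\phi\,\frac{\det QU}{\det QV}\Big]\right|^2\le\mathbb E\phi\cdot\mathbb E\frac{\Delta_U}{\Delta_V}. \tag{4.1}
$$

We now compute the last expectation, whose finiteness also justifies the integrability used in (4.1). For $J\subseteq\{1,\dots,n-1\}$, let $\Delta_J$ be the Gram determinant obtained from $\Delta_V$ by replacing $z_j$ with $z_j'$ for $j\in J$. Expand

$$
\Delta_U=\Big\|\bigwedge_{j<n}(c_jz_j+s_jz_j')\Big\|^2 .
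$$

Given the $z_j$, the cross terms have mean zero, because the law of each $z_j'$ is invariant under a change of phase. Thus

$$
\mathbb E\frac{\Delta_U}{\Delta_V}=\sum_J\ \prod_{j\in J}s_j^2\prod_{j<n,\ j\notin J}c_j^2\cdot\mathbb E\frac{\Delta_J}{\Delta_V}.
$$

Apply Gram–Schmidt to both families, starting with their $n-1-|J|$ common vectors. The contributions of the common vectors cancel. The remaining squared lengths, in the numerator and in the denominator, are independent gamma variables with shapes $|J|+1,\dots,2$. A gamma variable of shape $r\ge2$ has mean $r$, and its reciprocal has mean $1/(r-1)$. Hence $\mathbb E[\Delta_J/\Delta_V]=|J|+1$.

Since $c_j^2+s_j^2=1$, summation over $J$ yields

$$
\mathbb E\frac{\Delta_U}{\Delta_V}=1+\sum_{j<n}s_j^2 .
$$

The lemma now follows from (4.1) and

$$
\prod_{j<n}c_j^2\Big(1+\sum_{j<n}s_j^2\Big)\le\prod_{j<n}(1-s_j^2)(1+s_j^2)\le1.\qquad\square
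$$

### 4.2 Gaussian truncation along a curve

For an $m\times n$ matrix $W(v)$ of linear forms in $v\in\mathbb C^{k+1}$, with $m\ge n$, put

$$
g_W(v)=\sigma_n^2(W(v))/\|v\|^2 .
$$

For RGEP we need only the curve $\Gamma=\mathbb P^1$ in the next theorem. General curves are needed in Section 6.

**Theorem 4.1.** *Let $\Gamma\subseteq\mathbb P^k$ be an irreducible algebraic curve, $p\in\Gamma$ and $\tau>1$. Let $\Omega$ be the connected component containing $p$ of*

$$
\{v\in\Gamma:\ g_W(v)\le\tau g_W(p)\}.
$$

*If $Q\in\mathbb C^{n\times m}$ is Gaussian, then*

$$
\Pr\{\det QW(v)\ne0\text{ for all }v\in\Omega\}\le1/\tau .
$$

*Proof.* The event is empty if $W$ is rank deficient somewhere on $\Omega$. It is also empty if $\Omega=\Gamma$, because a form of positive degree has a zero on every projective curve. We exclude these two cases.

Since $\Omega$ is compact, the event is an open set of matrices $Q$. It therefore suffices to show that $\beta:=\Pr\{Q\in K\}\le1/\tau$ for every compact subset $K$ of it.

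Normalize $\|p\|=1$ and take a thin SVD $W(p)=U\Sigma X^{\mathrm H}$. Let $U_1$ and $X_1$ consist of the first $n-1$ columns of $U$ and $X$. Define

$$
\psi(v)=(p^{\mathrm H}v)\det\big(U_1^{\mathrm H}W(v)X_1\big),\qquad
F(v)=\psi(v)\,\mathbb E\Big[\mathbf 1_K(Q)\,\frac{\det QU}{\det QW(v)}\Big].
$$

Both $\psi$ and $\det QW$ are homogeneous of degree $n$, and the denominator does not vanish on the compact set $K\times\Omega$. Hence $F$ is a holomorphic function on a neighborhood of $\Omega$ in $\mathbb P^k$. At $p$,

$$
|F(p)|=\frac{\beta}{\sigma_n(W(p))}=\frac\beta{\sqrt{g_W(p)}}. \tag{4.2}
$$

Now let $v\in\Omega$ have unit norm. Write $W(v)=VM$, where $V$ has orthonormal columns and $M$ is square, and let $c_j$ be the singular values of $U^{\mathrm H}V$. The norm of the $(n-1)$st compound matrix is submultiplicative, so

$$
|\psi(v)|\le|\det(U_1^{\mathrm H}V\cdot MX_1)|\le\prod_{j<n}c_j\,\sigma_j(W(v)).
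$$

Also $|\det QW(v)|=|\det QV|\prod_{j\le n}\sigma_j(W(v))$. Lemma 4.2 with $\phi=\mathbf 1_K$ gives

$$
|F(v)|\le\sqrt{\beta/g_W(v)}. \tag{4.3}
$$

Let $S$ be the set on which $|F|$ attains its maximum over $\Omega$. We claim that $g_W=\tau g_W(p)$ at some point of $S$. Otherwise, every point of $S$ has a connected neighborhood in $\Gamma$ that lies in $\Omega$. By the maximum principle on analytic sets [7], $F$ is then constant on $\Gamma$ near each point of $S$. So $S$ is open and closed in the connected curve $\Gamma$. This gives $\Omega=\Gamma$, which was excluded.

Evaluating (4.3) at the point just found and comparing with (4.2), we obtain $\beta\le\sqrt{\beta/\tau}$. Hence $\beta\le1/\tau$. $\square$

### 4.3 Can any rule do better?

The lower bounds use the following identity. Let $W$ be $(n+1)\times n$, and let $\pi$ be its vector of signed maximal minors, so that $\pi^{\mathrm T}W=0$. If $P$ has rank $n$ and its null space is spanned by $y$, then

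$$
\det PW=\text{const}\cdot\det[y,W]=\text{const}'\cdot\sum_jy_j\pi_j, \tag{4.4}
$$

with nonzero constants independent of $W$. To see this, extend $P$ to a nonsingular matrix by a first row $z^{\mathrm T}$ with $z^{\mathrm T}y=1$, and multiply it by $[y,W]$.

**Theorem 4.2.** *Let $k=1$, $m>n\ge2$ and $\tau>1$. Then*

$$
\min_{\text{Gram rules}}\ \ \sup_{A,B\in\mathbb C^{m\times n},\ \theta_1>0}\ \Pr\{R>\tau\}=\frac1\tau,
$$

*and a Gaussian $P$ attains the minimum. In particular, $R$ is unbounded for every deterministic Gram rule.*

*Proof.* If $\theta_1>0$ and $P$ is Gaussian, then $\det PW\not\equiv0$ almost surely, so all eigenvalues are isolated. Theorem 4.1, with $\Gamma=\mathbb P^1$ and $p$ a minimizer of $g$, gives $\Pr\{R>\tau\}\le1/\tau$.

For the lower bound, let $W_\epsilon(\lambda)$ be the $(n+1)\times n$ pencil whose $j$th row, for $0\le j\le n$, is the linear form

$$
a_jx_j-\lambda b_jx_{j+1}.
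$$

Here $a_0=0$, $a_1=\epsilon\in(0,1)$, $a_j=1/\sqrt2$ for $1<j<n$, $a_n=1$, and $b_j=(1-a_j^2)^{1/2}$. The rows of the coefficient matrix $[A,B]$ are orthonormal. Up to a common sign, the signed minors are

$$
\pi_j=\lambda^j\,b_0\cdots b_{j-1}\,a_{j+1}\cdots a_n .
$$

With $a=a_2\cdots a_n$, we have $\pi_0=a\epsilon$ and $\pi_1=a\lambda$. The pencil $W_\epsilon$ has full rank on $\mathbb P^1$, so

$$
0<\theta_1\le g(0)\le\epsilon^2 .
$$

The limit $W_0$ has full rank except at $\lambda=0$, where its singular values are $a_2,\dots,a_n,0$.

Apply the rule to $TW_\epsilon$, padded with zero rows to $m$ rows, where $T$ is a Haar distributed unitary matrix. The function $g$ does not depend on $T$. The Gram matrix is always $\operatorname{diag}(I_{n+1},0)$, so $P$ is independent of $T$ and its law does not depend on $\epsilon$.

Let $P'$ consist of the first $n+1$ columns of $P$. If $\operatorname{rank}P'<n$, then $R=\infty$. Otherwise the null space of $P'T$ is a uniformly distributed line, spanned by $y=(y_0,\dots,y_n)$, and $y_1\ne0$ almost surely.

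Fix such a $y$ and let $\epsilon\to0$. By (4.4), one eigenvalue of the truncated pencil is

$$
\lambda_\epsilon=-\epsilon\,y_0/y_1+o(\epsilon).
$$

The others converge to nonzero points of $\mathbb P^1$, so $g$ stays bounded away from zero at them. By the Cauchy–Binet formula,

$$
g(\lambda_\epsilon)=\frac{\sum_j|\pi_j(\lambda_\epsilon)|^2}{(1+|\lambda_\epsilon|^2)\prod_{j<n}\sigma_j^2(W_\epsilon(\lambda_\epsilon))}
=\epsilon^2\big(1+|y_0/y_1|^2+o(1)\big).
$$

Hence $\liminf_{\epsilon\to0}R\ge1+|y_0/y_1|^2$. The reciprocal of the right side is uniformly distributed on $[0,1]$. Fatou's lemma now gives

$$
\liminf_{\epsilon\to0}\Pr\{R>\tau\}\ge1/\tau,
$$

where the probability is over $T$ and $P$. For each $\epsilon$, some fixed $T$ has failure probability at least the average. This proves the lower bound.

For a deterministic rule the failure probability is $0$ or $1$. It must therefore be $1$ for some pencil, whatever the value of $\tau$. $\square$

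**Remark 4.1.** One Gaussian truncation finds an eigenvalue whose backward error $\sqrt g$ is within a factor $2$ of the global minimum with probability at least $3/4$, for all matrix sizes. Taking the best of $r$ independent truncations reduces the bound $1/\tau$ to $\tau^{-r}$.

## 5 Select several eigenvalues for RGEP

By Theorem 4.1, each of several approximate eigenvalues can be matched separately. They need not be matched by one common small perturbation, which is what $\eta_\ell$ requires.

**Theorem 5.1.** *Let $\ell\ge2$ and $0<\delta<1$, and fix a Gram rule for $(\ell+3)\times(\ell+2)$ pencils. There are a constant $c>0$ and pencils with $AA^{\mathrm H}+BB^{\mathrm H}=I$ and arbitrarily small $\eta_\ell>0$ for which the following holds with probability at least $1-\delta$. Either the truncated pencil is singular, or every set $\Lambda$ of $\ell$ distinct eigenvalues of it satisfies*

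$$
g(\Lambda)\ge c\,\eta_\ell^{2/(\ell+1)}.
$$

*Proof.* For small $h>0$, let $W_h(\lambda)x$ have the entries

$$
x_{j+1}-\lambda x_j\ \ (1\le j\le\ell),\qquad
-\lambda x_{\ell+1},\qquad
h^{\ell+1}x_1+hx_{\ell+1}-\lambda x_{\ell+2},\qquad
x_{\ell+2}.
$$

Up to a common sign, its signed maximal minors are

$$
\pi_j=h^{\ell+1}\lambda^{\ell+1-j}\ \ (j\le\ell),\qquad
\pi_{\ell+1}=h^{\ell+1}+h\lambda^\ell,\qquad
\pi_{\ell+2}=\lambda^{\ell+1},\qquad
\pi_{\ell+3}=\lambda^{\ell+2}.
$$

Indeed, this vector annihilates $W_h$, and deleting the last row gives the determinant $(-\lambda)^{\ell+2}$. The pencil has full rank on $\mathbb P^1$, so $\eta_\ell>0$.

Delete the term $h^{\ell+1}x_1$, and add $t_jx_j$ to the $j$th entry for $j\le\ell$, with distinct small $t_j$. The resulting pencil has the eigenvalues $t_1,\dots,t_\ell$, with independent eigenvectors supported on the first $\ell$ coordinates. Letting $t_j\to0$ shows that

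$$
\eta_\ell(W_h)\le h^{2\ell+2}. \tag{5.1}
$$

The Gram matrix $G_h$ of $W_h$ tends to $G_0=\operatorname{diag}(2,\dots,2,1,1,1)$. Apply the rule to $TG_h^{-1/2}W_h$, with $T$ Haar unitary. The Gram matrix is now $I$, so $P$ is independent of $T$ and its law does not depend on $h$. For small $h$, this normalization changes squared perturbation norms by factors between $1/3$ and $2$. We may thus estimate perturbations for $W_h$ itself.

If $\operatorname{rank}P<\ell+2$, the truncated pencil is singular. Otherwise let $y$ span the uniformly distributed null space of $PT$. By (4.4), the truncated eigenvalues are the roots of

$$
q_h(\lambda)=\sum_j(G_h^{1/2}y)_j\,\pi_j(\lambda).
$$

Almost surely all entries of $w=G_0^{1/2}y$ are nonzero. Fix such a $y$. As $h\to0$,

$$
q_h(\lambda)\to\lambda^{\ell+1}(w_{\ell+2}+w_{\ell+3}\lambda),\qquad
h^{-\ell-1}q_h(h\mu)\to q(\mu):=w_{\ell+1}(1+\mu^\ell)+w_{\ell+2}\mu^{\ell+1}.
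$$

So one eigenvalue tends to a nonzero limit, at which $W_0$ has full rank. Any $\Lambda$ containing this eigenvalue has $g(\Lambda)$ bounded away from zero.

The other eigenvalues are $h(\mu_j+o(1))$, where $\mu_1,\dots,\mu_{\ell+1}$ are the roots of $q$. The sum of these roots is $s=-w_{\ell+1}/w_{\ell+2}$. Since $q(s)=w_{\ell+1}\ne0$, no root equals $s$. Hence the sum of any $\ell$ of the roots is nonzero.

Suppose that a perturbation of norm $\rho\le1$ makes $W_h$ rank deficient at $\ell$ distinct eigenvalues $\lambda_1,\dots,\lambda_\ell$ from this group. The perturbed minor

$$
h^{\ell+1}+h\lambda^\ell+e(\lambda)
$$

vanishes at these points, where $e$ has degree at most $\ell+2$ and coefficients of size $O(\rho)$. Its divided difference on $\lambda_1,\dots,\lambda_\ell$ is therefore zero. Because $\ell\ge2$, the constant $h^{\ell+1}$ drops out, and we obtain

$$
h(\lambda_1+\dots+\lambda_\ell)=O(\rho).
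$$

It follows that $\rho$ is at least a positive multiple of $h^2$, with a constant depending on $y$ and $\ell$.

Thus, almost surely, either $P$ is rank deficient or $\liminf_{h\to0}h^{-4}\min_\Lambda g(\Lambda)>0$. By Fatou's lemma there is a $c'>0$ such that, for all small $h$, the event

$$
\{P\text{ is rank deficient}\}\ \cup\ \{\min_\Lambda g(\Lambda)\ge c'h^4\}
$$

has probability at least $1-\delta$. For each such $h$, fix a $T$ for which this remains true. Combining with (5.1) completes the proof. $\square$

Since $2/(\ell+1)<1$, the ratio $g(\Lambda)/\eta_\ell$ in the theorem tends to infinity as $\eta_\ell\to0$.

## 6 Select one eigen-tuple for RMEP

### 6.1 The equations cannot be truncated separately

For $k\ge2$, no restriction on information is needed to obtain a lower bound.

**Theorem 6.1.** *For every $k\ge2$ and $0<\epsilon<1$, there is an RMEP with $0<\theta_1\le2\epsilon^3$ such that every truncation (2.2) has $R\ge1/(2\epsilon)$. The matrices $P_i$ may have any numbers of rows and may depend on all the data.*

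*Proof.* Take

$$
W_1=\epsilon\begin{bmatrix}\alpha_1\\ \alpha_2\end{bmatrix},\qquad
W_2=\begin{bmatrix}\epsilon\gamma&\alpha_1\\ 0&\epsilon\gamma\end{bmatrix},\qquad
W_i=\alpha_i\ \ (i\ge3).
$$

There is no exact eigenvalue, so $\theta_1>0$. At $v=(1,\sqrt\epsilon,0,\dots,0)$ we have $\|W_1\|^2=\epsilon^3$ and

$$
\sigma_2(W_2)=\epsilon^2/\sigma_1(W_2)\le\epsilon^{3/2}.
$$

Hence $\theta_1\le2\epsilon^3$.

For $i\ne2$, the $i$th truncated equation defines a linear subspace of $\mathbb P^k$ that contains $o=(1,0,\dots,0)$. The second truncated equation defines the hyperplane $\gamma=0$ if $\operatorname{rank}P_2=2$, and all of $\mathbb P^k$ otherwise. The eigenvalues therefore form a linear subspace. An isolated eigenvalue either equals $o$ or has $\gamma=0$.

Now $g(o)=\epsilon^2$. For a unit vector $v$ with $\gamma=0$,

$$
g(v)\ge\epsilon^2(|\alpha_1|^2+|\alpha_2|^2)+\sum_{i\ge3}|\alpha_i|^2\ge\epsilon^2 .
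$$

So $R\ge1/(2\epsilon)$. $\square$

Appending zero rows gives the same conclusion with all $m_i>n_i$.

### 6.2 Coupled truncation

The remedy is to merge the equations into one pencil before truncating. Put

$$
\Psi_k(\tau)=\frac1\tau\sum_{j=0}^{k-1}\frac{(\ln\tau)^j}{j!}.
$$

**Lemma 6.1.** *Let $W(v)$ be an $m\times n$ matrix of linear forms in $k+1$ variables, with $m\ge n$ and $\mu_0:=\min g_W>0$. Let $Q_1,\dots,Q_k\in\mathbb C^{n\times m}$ be independent and Gaussian. Almost surely, the MEP*

$$
Q_sW(v)z_s=0\quad\text{for }1\le s\le k \tag{6.1}
$$

*has at most $n^k$ eigenvalues. For $\tau>1$, one of them satisfies $g_W(v)\le\tau\mu_0$ with probability at least $1-\Psi_k(\tau)$.*

*Proof.* Let $Z_0=\mathbb P^k$, and define

$$
Z_s=Z_{s-1}\cap\{\det Q_sW=0\},\qquad \mu_s=\min_{Z_s}g_W .
$$

Since $W$ has full rank everywhere, $\det Q_sW$ almost surely does not vanish identically on any component of $Z_{s-1}$. Hence $Z_k$ is finite, and Bézout's theorem gives $|Z_k|\le n^k$.

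Condition on $Q_1,\dots,Q_{s-1}$. Every component of $Z_{s-1}$ has dimension at least $k-s+1\ge1$. A minimizer of $g_W$ on $Z_{s-1}$ therefore lies on an irreducible curve contained in $Z_{s-1}$. Theorem 4.1 applied to this curve gives

$$
\Pr\{\ln(\mu_s/\mu_{s-1})>t\mid Q_1,\dots,Q_{s-1}\}\le e^{-t}\quad\text{for }t>0 .
$$

By induction, $\ln(\mu_k/\mu_0)$ is stochastically dominated by a sum of $k$ independent standard exponential variables. That sum exceeds $\ln\tau$ with probability $\Psi_k(\tau)$. $\square$

We use two ways of merging the equations. The first has $N$ columns:

$$
\mathcal W(v)=\begin{bmatrix}W_1(v)\otimes I\otimes\dots\otimes I\\ \vdots\\ I\otimes\dots\otimes I\otimes W_k(v)\end{bmatrix}. \tag{6.2}
$$

For the second, draw independent Haar unitary matrices $[d_i,C_i]$ of order $n_i$, where $d_i$ is the first column. The pencil

$$
\mathcal W_d(v):\ (\xi,y_1,\dots,y_k)\longmapsto\big(W_i(v)(\xi d_i+C_iy_i)\big)_{i=1}^k \tag{6.3}
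$$

has $D=\sum_in_i-k+1$ columns.

**Algorithm 6.1** (Coupled Gaussian truncation).

1. Form the pencil $W$ from (6.2) or (6.3).
2. Draw $Q_1,\dots,Q_k$ and solve the MEP (6.1).
3. Select the eigenvalue $v$ with the smallest $g(v)$.
4. Return $v$ and, for each $i$, a right singular vector $x_i$ of $W_i(v)$ for its smallest singular value.

**Theorem 6.2.** *Suppose that $\theta_1>0$, and let $\tau>1$.*

*(a) With (6.2), Algorithm 6.1 almost surely has at most $N^k$ candidates, and*

$$
\Pr\{R>\tau\}\le\Psi_k(\tau).
$$

*(b) Suppose that every $W_i(v)$ has full column rank for all $v\ne0$. With (6.3), the algorithm almost surely has at most $D^k$ candidates, and for $0<\delta<1$,*

$$
\Pr\{R>\tau D/\delta\}\le\delta+\Psi_k(\tau).
$$

*Proof.* (a) The matrix $\mathcal W^{\mathrm H}\mathcal W$ is the Kronecker sum of the matrices $W_i^{\mathrm H}W_i$. Its smallest eigenvalue is the sum of their smallest eigenvalues. Thus $g_{\mathcal W}=g$, and Lemma 6.1 applies.

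(b) Let $\mathcal W_d^t$ be obtained from (6.3) by replacing each $C_i$ with $tC_i$. This column scaling does not change the eigenvalues of (6.1). By the rank assumption and compactness, we can fix $t$ so large that

$$
t^2\sigma_{n_i}^2(W_i(v))\ge g(v)
$$

for all $i$ and all unit $v$. For such $v$,

$$
\|\mathcal W_d^t(v)(\xi,y)\|^2\ge\sum_i\sigma_{n_i}^2(W_i(v))\big(|\xi|^2+t^2\|y_i\|^2\big)\ge g(v)\big(|\xi|^2+\|y\|^2\big).
$$

Hence $g_{\mathcal W_d^t}\ge g$ everywhere.

Let $p$ be a unit minimizer of $g$, with corresponding unit singular vectors $x_i$. Take $\xi=1$ and choose $y_i$ so that $d_i+tC_iy_i=x_i/(d_i^{\mathrm H}x_i)$. This gives

$$
g_{\mathcal W_d^t}(p)\le\frac{\theta_1}{\min_i|d_i^{\mathrm H}x_i|^2}.
$$

For $0<u<1$,

$$
\Pr\{|d_i^{\mathrm H}x_i|^2<u\}=1-(1-u)^{n_i-1}\le(n_i-1)u .
$$

Take $u=\delta/D$ and sum over $i$. With probability at least $1-\delta$, we get $\min g_{\mathcal W_d^t}\le D\theta_1/\delta$. Conditionally on the matrices $[d_i,C_i]$, apply Lemma 6.1 to $\mathcal W_d^t$, and use $g\le g_{\mathcal W_d^t}$. $\square$

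**Remark 6.1.** Three comments complete the picture.

1. The rank assumption in (b) holds generically when all $m_i\ge n_i+k$. It can always be arranged by appending the rows $\kappa\,(v\otimes I_{n_i})$ to $W_i$. This adds the constant $k\kappa^2$ to $g$ and leaves its minimizers unchanged.
2. The alternating scheme of [10] does not increase its objective. When started from the output of Algorithm 6.1, it inherits the global guarantees of Theorem 6.2.
3. For fixed $k$, the bound in (a) is sharp for Algorithm 6.1 up to logarithmic factors. Take $W_1=[\epsilon\gamma,\alpha_1]^{\mathrm T}$ and $W_i=\alpha_i$ for $i\ge2$. Then $\theta_1=\epsilon^2$, and at the only candidate $\mathcal W(v)$ is parallel to a uniformly distributed unit vector $y\in\mathbb C^{k+1}$. As $\epsilon\to0$ we get $R\to|y_0|^{-2}$, so $\Pr\{R>\tau\}\to1-(1-1/\tau)^k$.

## 7 Conclusions

The truncated SVD minimizes the perturbation needed to make a problem square, but selecting among its eigenvalues carries no relative guarantee. For one parameter and one eigenvalue, Gaussian truncation is optimal among all Gram rules, with the exact worst-case failure probability $1/\tau$. For several eigenvalues, no Gram rule has a bounded factor on the family of Theorem 5.1. For several parameters, separate truncation of the equations can fail however it is chosen, while coupled truncation gives a factor independent of the matrix sizes.

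Three questions remain open. We do not know whether the exponent $2/(\ell+1)$ in Theorem 5.1 is the worst possible. For $k\ge2$, we have not closed the gap between $\Psi_k(\tau)$ and $1-(1-1/\tau)^k$. Finally, the size-independent guarantee uses matrices of order $N$, and we do not know whether a different coupling achieves it with order $O(\sum_in_i)$.

## A Proof of Lemma 4.1

The case $X=0$ is trivial, so normalize both variances to one. Write $X=cY+sY'$, where $Y'$ is a standard complex normal variable independent of $Y$ and $|c|^2+|s|^2=1$. The quotient $\zeta=Y'/Y$ has density $\pi^{-1}(1+|\zeta|^2)^{-2}$, so it is integrable. Its real part has density $\frac12(1+x^2)^{-3/2}$.

Put $\beta=\mathbb E\phi$. For every real $u$,

$$
\mathbb E[\phi\operatorname{Re}\zeta]\le u\beta+\mathbb E(\operatorname{Re}\zeta-u)_+
=u\beta+\tfrac12\big(\sqrt{1+u^2}-u\big).
$$

The infimum of the right side over $u$ is $\sqrt{\beta(1-\beta)}$. The same argument applies to $e^{\mathrm i\vartheta}\zeta$ for every real $\vartheta$, so $|\mathbb E[\phi\zeta]|\le\sqrt{\beta(1-\beta)}$. By the Cauchy–Schwarz inequality,

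$$
|\mathbb E[\phi X/Y]|\le|c|\beta+|s|\sqrt{\beta(1-\beta)}\le\sqrt{\beta^2+\beta(1-\beta)}=\sqrt\beta.\qquad\square
$$
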